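# Sparsity Reduces Depth $L$ to Depth $\ln^2 L$ in Infinitely Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many layers sparse activity can save in an infinitely wide ReLU network when the saving must hold on every dataset. Inputs have unit norm, each layer has a prescribed fraction $f\le 1/2$ of active neurons, and kernels are compared up to scale and an additive constant. Fix $\epsilon>0$ and let $L\to\infty$. We prove that a slightly sparse network of depth $(\frac{3}{2\epsilon}+o(1))\ln^2L$ reproduces the neural network Gaussian process (NNGP) kernel of the dense ($f=1/2$) network of depth $L$ within a spectral factor $e^\epsilon$, on all datasets in all dimensions. This depth is optimal, including the constant, even if every layer has its own $f$. The same depth suffices for the neural tangent kernel (NTK) if the sparse network uses geometric layerwise learning rates.

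## 1 Introduction

Sparse expansion is a classical model of cerebellar computation, and Babadi and Sompolinsky (2014) showed how it can improve classification with one random hidden layer. Chun and Lee (2023) asked how sparsity interacts with depth. They derived the NNGP kernel of a ReLU network with a fixed fraction of active neurons. On image benchmarks, they found that sparse, shallow networks match the accuracy of dense, deep ones. Their explanation was that sparsity and depth both flatten the kernel spectrum, and they supported it with a first-order expansion of the generalization formula of Canatar et al. (2021).

This leaves open whether the tradeoff belongs to the networks or to the benchmarks, and what its exchange rate is. We answer both questions. One sparse network can replace a deep dense network on all datasets at once. The saving in depth is superpolynomial, and we find its exact asymptotic size.

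Earlier comparisons of deep and shallow kernels are of three kinds. Bietti and Bach (2021) and Chen and Xu (2021) showed that ReLU kernels of different fixed depths have the same spectral decay, up to parity, with depth-dependent constants. Liang and Tran-Bach (2020) and Simon et al. (2022) realized a deep kernel in one layer by designing a new activation function for it. Poole et al. (2016), Hayou et al. (2019) and Di Lillo et al. (2026) studied large-depth limits for a fixed activation. Our question keeps the ReLU and varies only its threshold. It requires relative control of every Taylor coefficient of the kernel, uniformly in depth and threshold, as well as a lower bound over all sequences of thresholds.

### 1.1 Summary of contributions

Section 2 defines the kernels and the distortion between them. Section 3 states the tradeoff (Theorem 1), identifies the dense network that a slightly sparse network reproduces (Theorem 2), and shows that no choice of active fractions $f\le1/2$ does better for the NNGP (Theorem 3).

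Section 4 gives the two reasons for the tradeoff. Each layer pays a quadratic price for the separation of inputs that it provides. This price appears as a slow tilt of an otherwise universal spectrum (Theorem 4). We then draw consequences for generalization. The derivations are in the supplement.

## 2 Sparse kernels and their comparison

### 2.1 Architecture

Inputs are unit vectors. Each layer applies Gaussian weights, subtracts a threshold that leaves a fraction $f\in(0,1/2]$ of the neurons positive, and rectifies. Let $X,Y$ be standard normal with correlation $c$, and define $\tau\ge0$ by $P(X>\tau)=f$. At infinite width, a normalized layer maps the cosine similarity $c$ of two inputs to
$$\kappa(c)=Z^{-1}E[(X-\tau)_+(Y-\tau)_+],\qquad Z=E(X-\tau)_+^2 .$$
This is the kernel of Chun and Lee (2023). The dense case $f=1/2$ is the arccosine kernel of Cho and Saul (2009).

The NNGP kernel of a network is the composition of its layer maps. We write $K_{f,n}$, or $K_n$, for $n$ layers with the same $f$, and $K_0(c)=c$. Put
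$$\lambda=\sqrt{\kappa'(1)}=\sqrt{f/Z},\qquad \mu=\lambda-1,\qquad L_{\rm eff}(f,n)=1+\lambda+\dots+\lambda^{n-1}.$$
Since $Z=f-\tau E(X-\tau)_+$, we have $\mu>0$ for $f<1/2$, and $\mu\sim\frac12-f$ as $f\to1/2$.

For networks trained by gradient descent we use the NTK (Jacot et al., 2018), holding the thresholds fixed when differentiating. With learning rate $\lambda^{3l-2n}$ for the weights leaving layer $l$, it is
$$\Theta_{f,n}=\sum_{l=0}^n\lambda^{3l-2n}K_l\prod_{j=l}^{n-1}\kappa'(K_j).$$
We take this formula as the definition. At $f=1/2$ it is the usual ReLU NTK.

All these kernels are power series $F(c)=\sum_kF[k]c^k$ with nonnegative, summable coefficients (Daniely et al., 2016).

### 2.2 Distortion between two kernels

Following Chun and Lee, we disregard the constant mode, which amounts to fitting an unpenalized intercept. The **distortion** $\Delta(F,\tilde F)$ is the least $\epsilon\in[0,\infty]$ for which there is one scale $s>0$ such that
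$$\mathbf v^\top\mathbf F\mathbf v\le s\,\mathbf v^\top\tilde{\mathbf F}\mathbf v\le e^\epsilon\,\mathbf v^\top\mathbf F\mathbf v .\tag{1}$$
Here $\mathbf F,\tilde{\mathbf F}$ are the Gram matrices of any finite set of unit vectors in any dimension, and $\mathbf v$ is any vector with zero sum.

This is the usual notion of spectral approximation (Avron et al., 2017), required on all datasets. The following form of the theorem of Schoenberg (1942) identifies it with Hilbert's projective metric on coefficients (proof in Supp. A).

**Lemma 1.** *Condition (1) holds if and only if $F[k]\le s\tilde F[k]\le e^\epsilon F[k]$ for all $k\ge1$.*

## 3 Results on the sparse NNGP

### 3.1 Sparsity-depth tradeoff

Let $n^*(L,\epsilon)$ be the least depth of a network whose NNGP kernel is within distortion $\epsilon$ of $K_{1/2,L}$. Each layer may have its own $f\in(0,1/2]$.

**Theorem 1.** *For every fixed $\epsilon>0$, as $L\to\infty$,*
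$$n^*(L,\epsilon)=\Big(\frac{3}{2\epsilon}+o(1)\Big)\ln^2L .$$
*A depth of this size is attained with the same active fraction $f=\frac12-(1+o(1))\frac{2\epsilon}{3\ln L}$ in every layer. That network can also be chosen to satisfy $\Delta(\Theta_{1/2,L},\Theta_{f,n})\le\epsilon$.*

The saving is due to sparsity. Dense layers alone need depth $(e^{-\epsilon/4}+o(1))L$, as we show in Section 4.2.

### 3.2 Sparse and shallow networks reproduce dense and deep networks

**Theorem 2.** *Let $f\to1/2$ and $n\to\infty$ at any relative speed, and let $L\sim L_{\rm eff}(f,n)$ be an integer. Then both $\Delta(K_{1/2,L},K_{f,n})$ and $\Delta(\Theta_{1/2,L},\Theta_{f,n})$ equal*
$$\big(\tfrac32+o(1)\big)\mu^2n+o(1).$$

The equivalent dense depth thus grows exponentially in $\mu n$, while the distortion grows only like $\mu^2n$.

### 3.3 No sparsity schedule does better

The lower bound also holds under a requirement stated only in terms of test errors. A **two-cluster task**, in the spirit of Babadi and Sompolinsky (2014), has $N$ training inputs labelled $+1$ and $N$ labelled $-1$. Distinct inputs have similarity $1-u$ within a cluster and $1-u'$ across clusters, where $0<u<u'\le1$. The test error is the squared error of ridgeless regression at a new member of a cluster.

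**Theorem 3.** *Let $L\to\infty$ and $n/\ln L\to\infty$. Let $\tilde K$ be the NNGP kernel of a network with at most $n$ layers and arbitrary active fractions in $(0,1/2]$. Suppose that, for some $\epsilon=\epsilon_L$, one of the following holds:*

*(a) $\Delta(K_{1/2,L},\tilde K)\le\epsilon$;*

*(b) on every two-cluster task, the test errors of $K_{1/2,L}$ and $\tilde K$ are within a factor $e^\epsilon$ of each other.*

*Then $\epsilon\ge(\frac32-o(1))\,n^{-1}\ln^2L-o(1)$.*

The proof is in Supp. E.

*Proof of Theorem 1.* Take $n\sim t\ln^2L$ with $t>0$ fixed. If $t<\frac3{2\epsilon}$, Theorem 3 excludes every network of depth at most $n$.

If $t>\frac3{2\epsilon}$, let $f$ be the largest solution of $L_{\rm eff}(f,n)=L$. It exists and tends to $1/2$, because $L_{\rm eff}(1/2,n)=n<L$, while $L_{\rm eff}(f',n)>L$ eventually for each fixed $f'<1/2$. From $\lambda^{n-1}\le L\le n\lambda^{n-1}$ we get $\mu\sim n^{-1}\ln L$. By Theorem 2, both distortions tend to $\frac3{2t}<\epsilon$. Let $t$ decrease slowly to $\frac3{2\epsilon}$. ∎

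## 4 Theoretical explanation of the tradeoff

### 4.1 Gain and defect over layers

For an NNGP kernel $K$, put $H(u)=1-K(1-u)$ on $[0,1]$. Define its **gain** $G$, **defect** $D$ and **slope** $\beta$ by
$$G(u)=\ln\frac{H'(0)u}{H(u)},\qquad D(u)=\ln\frac{H'(0)}{H'(u)}-\frac32G(u),\qquad \beta(u)=\frac{uH'(u)}{H(u)}=e^{-D-G/2}.\tag{2}$$
The gain measures how much more the network magnifies infinitesimal differences than differences of size $u$. By the chain rule, $G$ and $D$ are sums of the gains and defects of the layers, each evaluated at that layer's input.

The defect vanishes for the maps $u\mapsto Au/(1+b\sqrt u)^2$. These are Möbius maps in $\sqrt u$, known in branching processes from Sagitov and Lindo (2016). Thus $D$ is a version of the cross-ratio distortion of one-dimensional dynamics (de Melo and van Strien, 1993).

**Lemma 2.** *For a single layer with any $f\in(0,1/2]$, the gain is strictly increasing on $(0,1]$, and*
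$$\frac{dD}{dG}\ge\frac3{16}G .$$
*Moreover, $dD/dG=\frac34G+O(G^2)$ as $G\to0$, uniformly in $f$.*

The proof is in Supp. B. A small gain $G$ therefore costs a defect of about $\frac38G^2$. The dense network accumulates a gain of about $2\ln L$ at bounded defect, because its steps keep shrinking. To collect the same gain in $n$ steps, it is best to make the steps equal, at a total cost of $\frac38(2\ln L)^2/n$. Constant sparsity keeps the steps nearly equal.

### 4.2 Shape of the spectrum

Put $\alpha=e^{-\tau^2/2}/(3\sqrt2\,\pi f)$ and $R=\alpha L_{\rm eff}(f,n)$. We treat both kernels together, using the following data.

| $F$ | $m$ | $B$ | $\varphi(t)$ |
|---|---|---|---|
| $K_{f,n}$ | $2$ | $\lambda^{2n}R^{-3}$ | $t^3e^{-t}/4$ |
| $\Theta_{f,n}$ | $1$ | $1/(8\alpha)$ | $(t+t^2+t^3/2)e^{-t}$ |

Define
$$\Psi(\xi)=\tfrac12\xi^{2m}\int_0^\infty e^{-\xi^2t^2/4}\varphi(t)\,dt .$$
This function is positive and continuous. It tends to $1$ at infinity and is asymptotic to a multiple of $\xi^{2m}$ at zero.

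**Theorem 4.** *There are universal numbers $\nu_k>0$, with $\nu_k\sim2/\sqrt{\pi k}$, such that the following holds. As $f\to1/2$ and $n\to\infty$, with $f=1/2$ allowed,*
$$F[k]=(1+o(1))\,B\,\nu_k\,\Psi(R/\sqrt k)\,e^{-\delta_k}\quad\text{uniformly in }k\ge1,$$
*where the numbers $\delta_k=\delta_k(f,n)$ satisfy*
$$\inf_k\delta_k=o(1),\qquad \sup_k\delta_k=\big(\tfrac32+o(1)\big)\mu^2n+o(1).$$

For the NNGP this is a local limit theorem for a nearly critical Galton–Watson process with infinite variance. The correspondence with branching processes is due to Liang and Tran-Bach (2020), and the integral limit theorem in the critical case is due to Slack (1968). Our proof (Supp. C and D) adapts two classical methods: iteration near a parabolic fixed point (Milnor, 2006), and singularity analysis (Flajolet and Odlyzko, 1990). Chen and Xu (2021) applied the latter at fixed depth.

*Proof of Theorem 2.* The two networks have asymptotically equal $R$, so their factors $\Psi(R/\sqrt k)$ agree up to $1+o(1)$, uniformly in $k$. The dense network has $\mu=0$ and hence $\delta_k=o(1)$. By Lemma 1, the distortion is $\sup_k\delta_k-\inf_k\delta_k+o(1)$ for the sparse network's $\delta_k$. ∎

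For the NNGP, $\Psi(\xi)=\frac18\int_0^\infty y^3e^{-y/\xi-y^2/4}dy$, and both $\Psi$ and $\xi^4/\Psi$ are increasing. Comparing $k=1$ with $k\to\infty$ gives
$$\Delta(K_{1/2,L},K_{1/2,n})=4\ln(L/n)+o(1)\qquad(L\ge n\to\infty).$$
Bounded $n$ is excluded by Theorem 3, so this proves the claim about dense layers in Section 3.1.

### 4.3 Consequences for generalization

For $P$ samples, ridge $\zeta\ge0$ and kernel eigenvalues $\eta_\rho$, the theory of Canatar et al. (2021) predicts the error $\sum_\rho\bar v_\rho^2E_\rho$ for a target with coefficients $\bar v_\rho$. Here
$$E_\rho=\frac{(1+x_\rho)^{-2}}{1-\gamma},\qquad x_\rho=\frac{P\eta_\rho}{t},\qquad \gamma=\frac1P\sum_\rho\frac{x_\rho^2}{(1+x_\rho)^2},$$
and $t>0$ solves $1=\zeta/t+\sum_\rho\eta_\rho/(t+P\eta_\rho)$.

**Proposition 1.** *Suppose (1) holds with $s=1$, and use the same ridge $\zeta$ for both kernels.*

1. *On every dataset, corresponding eigenvalues of the centered Gram matrices agree within a factor $e^\epsilon$.*
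2. *Let the target be a Gaussian process with covariance $F$, observed with noise variance $\zeta$. For every training set and test point, regression with $\tilde F$ has at most $e^\epsilon$ times the mean squared error of regression with $F$. Both use an unpenalized intercept.*
3. *For uniform data on a sphere, with the constant mode omitted, all the $E_\rho$ agree within a factor $e^{3\epsilon}$. So do the predicted errors, for every zero-mean target and every $P$.*

Part 3 is a nonperturbative counterpart of the comparison of modal errors by Chun and Lee. The proof is in Supp. F.

## 5 Discussion

Sparsity can replace almost all of the depth of a wide ReLU network, independently of the data. At fixed distortion, about $\ln^2L$ layers are enough, and for the NNGP they are also necessary.

The optimal network is only slightly sparse. This is consistent with the much sparser and shallower matches that Chun and Lee found, since matching accuracy on one benchmark is a weaker demand than matching a kernel on all data. We make no claim about those benchmarks.

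Our lower bound concerns the NNGP and layers with $f\le1/2$. We do not know the optimal depth for the NTK with arbitrary learning rates, or for architectures with skip connections. Finite width is also left open.

## References

- Avron, Kapralov, Musco, Musco, Velingker and Zandieh (2017). Random Fourier features for kernel ridge regression. *ICML*.
- Babadi and Sompolinsky (2014). Sparseness and expansion in sensory representations. *Neuron*.
- Bietti and Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Canatar, Bordelon and Pehlevan (2021). Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nature Communications*.
- Chen and Xu (2021). Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*.
- Cho and Saul (2009). Kernel methods for deep learning. *NeurIPS*.
- Chun and Lee (2023). Sparsity-depth tradeoff in infinitely wide deep neural networks. arXiv:2305.10550.
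- Daniely, Frostig and Singer (2016). Toward deeper understanding of neural networks. *NeurIPS*.
- de Melo and van Strien (1993). *One-Dimensional Dynamics*.
- Di Lillo, Maini and Marinucci (2026). Phase transitions in the fluctuations of functionals of random neural networks. arXiv:2604.19738.
- Flajolet and Odlyzko (1990). Singularity analysis of generating functions. *SIAM J. Discrete Math.*
- Hayou, Doucet and Rousseau (2019). Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.
- Jacot, Gabriel and Hongler (2018). Neural tangent kernel. *NeurIPS*.
- Liang and Tran-Bach (2020). Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.
- Milnor (2006). *Dynamics in One Complex Variable*.
- Poole, Lahiri, Raghu, Sohl-Dickstein and Ganguli (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
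- Sagitov and Lindo (2016). A special family of Galton–Watson processes with explosions. In *Branching Processes and Their Applications*.
- Schoenberg (1942). Positive definite functions on spheres. *Duke Math. J.*
- Simon, Anand and DeWeese (2022). Reverse engineering the neural tangent kernel. *ICML*.
- Slack (1968). A branching process with mean one and possibly infinite variance. *Z. Wahrsch. Verw. Gebiete*.
- Szegő (1975). *Orthogonal Polynomials*.

# Supplement

Below, $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute.

## A Distortion in Terms of Coefficients

For a zero-sum vector,
$$\mathbf v^\top\mathbf F\mathbf v=\sum_{k\ge1}F[k]\,\Big\|\sum_iv_ix_i^{\otimes k}\Big\|^2 .$$
So the coefficient inequalities imply (1).

Conversely, fix $k\ge1$ and a small $t>0$. With orthonormal vectors $e_0,e_{j,i}$, take the points $jt\,e_0+\sqrt{1-j^2t^2}\,e_{j,i}$ for $0\le j\le k$ and $1\le i\le N$. Give them weights $v_j/N$, where $v_j=(-1)^{k-j}\binom kj/(k!\,t^k)$. The weights sum to zero. As $N\to\infty$, the quadratic form tends to
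$$\sum_{p}F[p]\Big(\sum_jv_j(jt)^p\Big)^2 .$$
The inner sum is a $k$th finite difference. It is $0$ for $p<k$ and $1$ for $p=k$, and the terms with $p>k$ contribute $o(1)$ as $t\to0$. The form therefore tends to $F[k]$, which proves Lemma 1. ∎

## B The Cost of One Layer

Differentiating a Gaussian expectation in the correlation gives
$$Z\kappa'(c)=P(X>\tau,Y>\tau),\qquad Z\kappa''(c)=\frac{e^{-\tau^2/(1+c)}}{2\pi\sqrt{1-c^2}}.\tag{3}$$
Since $\tau\ge0$, also $\kappa(-1)=\kappa'(-1)=0$.

Put $h(u)=1-\kappa(1-u)$, $u=v^2$ and $q(v)=h'(v^2)$. Then
$$q(v)=\lambda^2\Big(1-3\alpha\int_0^v\frac{e^{\tau^2/2-\tau^2/(2-s^2)}}{\sqrt{1-s^2/2}}\,ds\Big),\qquad h(u)=u\int_0^12t\,q(tv)\,dt.\tag{4}$$
Strict concavity of $h$ gives $\beta<1$. With $x=-vq'(v)/q(v)$, differentiation of (2) gives
$$u\frac{dG}{du}=1-\beta>0,\qquad \frac{dD}{dG}=\frac{x}{2(1-\beta)}-\frac32 .\tag{5}$$

**Global bound.** By (3), $q(v)$ is proportional to $\int_\theta^\pi e^{-\tau^2/(1+\cos t)}dt$, where $\theta=2\arcsin(v/\sqrt2)$. The integrand is log-concave, so the integral is log-concave and decreasing in $\theta$. Since $\theta$ is convex in $v$, the function $q$ is log-concave. Hence, for $0\le t\le1$,
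$$q(0)e^{-xt}\le q(tv)\le q(v)e^{x(1-t)} .$$
The left inequality and Jensen's inequality give $G\le2x/3$. The right inequality gives $1/\beta\le2(e^x-1-x)/x^2$.

Put $T=e^x-1-x-x^2/2$. Since $6/(j+3)!\le4^{-j}$, comparison with a geometric series gives $x^3/(6T)\ge1-x/4$. This is trivially true for $x\ge4$. Therefore
$$\frac{x}{2(1-\beta)}\ge\frac x2+\frac{x^3}{4T}\ge\frac32+\frac x8\ge\frac32+\frac3{16}G .$$

**Expansion.** Mills' ratio gives $1+\tau\le C\alpha$. Put $y=3\alpha v$. For $y$ below a small absolute constant $y_0$, the integrand in the first formula of (4) is $1+O(y^2)$. Thus, uniformly in $f$,
$$\frac{q(v)}{q(0)}=1-y+O(y^3),\qquad -\frac{vq'(v)}{q(0)}=y+O(y^3),\qquad e^{-G}=1-\tfrac23y+O(y^3).$$
Substitution in (5) yields
$$\frac{dD}{dG}=\frac32\cdot\frac{1-2y/3}{1-y}\,\big(1+O(y^2)\big)-\frac32=\frac34G+O(G^2).$$
Because $G$ is increasing, a sufficiently small $G$ forces $y<y_0$. This proves Lemma 2. ∎

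## C Iteration of the Kernel in a Complex Sector

In Supp. C and D, $f\to1/2$ and $n\to\infty$. Thus $\mu\to0$, $\alpha\asymp1$ and $R\to\infty$.

### C.1 Orbits

Use the coordinate $w=u^{-1/2}$. By (4), $h(v^2)=\lambda^2v^2(1-2\alpha v+O(v^3))$ is holomorphic near $v=0$. So a layer acts by a map $g$, defined by $g(w)^{-2}=h(w^{-2})$, that is holomorphic for large $|w|$ and continuous in $f$. It satisfies
$$\lambda g(w)=w+\alpha+\frac{3\alpha^2}{2w}+O(|w|^{-2}),\qquad d(w):=-\ln(\lambda g'(w))=\frac{3\alpha^2}{2w^2}+O(|w|^{-3}).\tag{6}$$
Also $d'(w)=O(|w|^{-3})$.

Fix a large absolute constant $w_0$, and let $S=\{|w|\ge w_0,\ |\arg w|\le\pi/3\}$. We may assume $\mu\le\alpha/w_0$. For $w\in S$ put
$$w_l=g^{\circ l}(w),\qquad z_l=\lambda^lw_l,\qquad R_l=\alpha\sum_{j<l}\lambda^j,\qquad D_l=\sum_{j<l}d(w_j).$$
Then $R_n=R$ and $\alpha\lambda^l=R_{l+1}-R_l=\alpha+\mu R_l$.

We claim that $|z_l-w-R_l|\le R_l/10$ for all $l$. This holds for $l=0$. If it holds for $l$, then $\operatorname{Re}z_l\ge(|w|+R_l)/2$, so
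$$|w_l|\ge\frac\alpha2\,\frac{|w|+R_l}{\alpha+\mu R_l}\ge\frac{w_0}2 .$$
By (6), $z_{l+1}-z_l=\lambda^l(\alpha+O(1/|w_l|))$, which proves the claim for $l+1$ when $w_0$ is large. Consequently
$$|z_l|\asymp|w|+R_l,\qquad \frac1{|w_l|}\asymp\frac{\lambda^l}{|w|+R_l}\le C\Big(\frac1{|w|+l}+\mu\Big).\tag{7}$$
Sum the increments again, using (7) and Chebyshev's sum inequality. For $l\ge1$ this gives
$$z_l=w+R_l\Big(1+O\Big(\mu+\min\Big\{\frac1{|w|},\frac{\ln2l}{l}\Big\}\Big)\Big).\tag{8}$$

The chain rule gives $z_l'=e^{-D_l}$. Hence $H_l(u)=1-K_l(1-u)$ continues analytically to $w\in S$, with
$$H_l(u)=\lambda^{2l}z_l^{-2},\qquad H_l'(u)=\lambda^{2l}(w/z_l)^3e^{-D_l(w)}.\tag{9}$$
For real $w$, this shows that $D_l(w)$ is the defect in (2). By Lemma 2 it is nonnegative and nonincreasing in $w$.

### C.2 The defect varies slowly

If $R_j\ge3|w|$, the claim above gives $|\arg w_j|\le\pi/6$, so $\operatorname{Re}d(w_j)\ge0$. For the other indices, $\lambda^j\le C(1+\mu|w|)$ and $\sum\lambda^j\le C|w|$. Their total contribution is therefore $\sum|d(w_j)|\le C(1/|w|+\mu)$. It follows that
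$$|e^{D_l-D_j}|\le C\quad(l\le j),\qquad\text{and in particular}\qquad |w_j'|\le C\lambda^{-j}.\tag{10}$$
Using (7),
$$|w\,\partial_wd(w_j)|\le\frac{C|w|\lambda^{2j}}{(|w|+R_j)^3}\le C\Big(\frac1{|w|+j}+\mu\Big)\Big(\frac{|w|}{|w|+R_j}-\frac{|w|}{|w|+R_{j+1}}\Big).$$
The last factor telescopes. For every $J\ge0$,
$$\sum_{J\le j<n}|w\,\partial_wd(w_j)|\le C\Big(\frac1{|w|+J}+\mu\Big)\frac R{|w|+R}.\tag{11}$$

### C.3 The two kernels near $c=1$

Put $M(y)=\int_0^\infty e^{-yt}\varphi(t)\,dt$. This equals $\frac32(1+y)^{-4}$ for the NNGP and $(6+4y+y^2)(1+y)^{-4}$ for the NTK. In both cases $|M(y)|\asymp(1+|y|)^{-2m}$ for $|\arg y|\le\pi/3$.

Let $u_0=(2w_0)^{-2}$. We prove that, uniformly for $0<|u|\le u_0$ and $|\arg u|\le0.6\pi$,
$$F^{(m)}(1-u)=BR^{2m}e^{-D_n(w)}u^{-1/2}M(R\sqrt u)\big(1+o(1)+O(|u|^{1/2})\big).\tag{12}$$
We also prove that, for each fixed real $w\ge w_0$,
$$F'(1-w^{-2})\sim Bw^3e^{-D_n(w)}.\tag{13}$$

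**NNGP.** By (8), $z_n=w+R+o(R)$ uniformly on $S$. Together with (9), this gives (13). In the smaller sector of (12), Cauchy's estimate gives $z_n-wz_n'=R(1+o(1))$. By (9) and (11),
$$w\,\partial_w\ln H_n'=\frac{3(z_n-wz_n')}{z_n}-wD_n'=\frac{3R}{w+R}\big(1+o(1)+O(1/|w|)\big).$$
Now $K_n''(1-u)=\frac1{2u}H_n'(u)\,w\,\partial_w\ln H_n'$, which gives (12).

**NTK.** By (9), the $l$th term of $\Theta$ is $K_l\,\lambda^l(z_l/z_n)^3e^{D_l-D_n}$. We also have
$$\partial_wK_l=2\lambda^{2l}z_l^{-3}e^{-D_l},\qquad \partial_w\ln\kappa'(K_j)=3\alpha\lambda^jz_j^{-2}e^{-D_j}\big(1+O(1/|w_j|)\big),$$
where the second formula follows from (4). Differentiating the product that defines $\Theta$ gives
$$z_n^3e^{D_n}\partial_w\Theta=2\sum_{l\le n}\lambda^{3l}+3\alpha\sum_{l\le j<n}\lambda^{l+j}\frac{z_l^3}{z_j^2}\,K_l\,e^{D_l-D_j}\big(1+O(1/|w_j|)\big).$$
The first sum is $O(\lambda^{2n}R)=o(R^3)$.

Fix a small $\eta>0$. By (7) and (10), the terms of the double sum with $R_l<\eta R$ contribute $O((\eta+o(1))R^2(|w|+R))$.

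For $R_l\ge\eta R$, equations (7) and (8) give, uniformly on $S$,
$$z_l=(w+R_l)(1+o(1)),\qquad 1/w_l=o(1),\qquad K_l=1+o(1).$$
Moreover $\sum_{l\le i<n}1/|w_i|\le C/\eta$, so $D_j-D_l=o(1)$. These terms form a Riemann sum with mesh $\alpha\lambda^l=o(R)$.

Letting $\eta\to0$, the whole right side equals
$$\frac3\alpha\iint_{0\le r\le r'\le R}\frac{(w+r)^3}{(w+r')^2}\,dr\,dr'=\frac{R^2(6w^2+4wR+R^2)}{4\alpha(w+R)}$$
up to an error $o(R^2(|w|+R))$. The main term has modulus $\asymp R^2(|w|+R)$ on $S$. Since $\Theta'(1-u)=\frac12w^3\partial_w\Theta$, both (12) and (13) follow.

## D Derivation of the Spectrum

To prove uniformity in $k$, it suffices to treat sequences along which $k$ is fixed or tends to infinity.

### D.1 Degrees tending to infinity

Let $\xi=R/\sqrt k$, and pass to a subsequence on which $\xi$ converges in $[0,\infty]$. Put
$$N=BR^{2m}e^{-D_n(\sqrt k)}\sqrt k\,(1+\xi)^{-2m}.$$
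Cauchy's formula on the circle $c=e^{-(1+it)/k}$ reads
$$k(k-1)\cdots(k-m)\,F[k]=\frac1{2\pi k}\int_{-\pi k}^{\pi k}F^{(m+1)}(c)\,c^{m+1-k}\,dt .\tag{14}$$
Split the circle into the near arc $|1-c|\le u_0/2$ and the remaining far arc.

**Near arc.** Let $\Phi(s)=F^{(m)}(1-s/k)/N$. By (11), $|wD_n'(w)|\le C(1/|w|+\mu)$ on $S$. This has two consequences:

- $D_n(\sqrt{k/s})-D_n(\sqrt k)\to0$ locally uniformly in $s$.
- Its modulus is at most $C+C\mu|\ln|s||$ for $1/4\le|s|\le u_0k$ in the sector of (12).

By (12), $\Phi$ therefore converges locally uniformly to
$$\Phi_\infty(s)=\lim s^{-1/2}(1+\xi)^{2m}M(\xi\sqrt s),$$
and eventually $|\Phi(s)|\le C|s|^{-1/4}$ in the range above. Cauchy's estimate gives $|\Phi'(s)|\le C|s|^{-5/4}$ for $\operatorname{Re}s\ge0$ and $1/2\le|s|\le u_0k/2$.

On the near arc, $F^{(m+1)}(c)=-Nk\,\Phi'(k(1-c))$. Also $k(1-c)\to1+it$ and $|k(1-c)|\asymp|1+it|$. By dominated convergence, the contribution of this arc to (14), divided by $N$, tends to
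$$-\frac1{2\pi}\int_{-\infty}^\infty\Phi_\infty'(1+it)\,e^{1+it}\,dt .$$
If $\Phi_\infty$ is the Laplace transform of $p$, this integral is $p(1)$.

The function $s^{-1/2}e^{-b\sqrt s}$ is the Laplace transform of $(\pi x)^{-1/2}e^{-b^2/4x}$. Integrating over $b=\xi t$ against $\varphi(t)$ gives
$$p(1)=\frac2{\sqrt\pi}\lim(1+1/\xi)^{2m}\Psi(\xi)\in(0,\infty).$$
This also holds when $\xi\to\infty$. In that case $\Phi_\infty(s)$ is $\frac32s^{-5/2}$ or $s^{-3/2}$, and $p(1)=2/\sqrt\pi$.

**Far arc.** In the unit disc, $\operatorname{Re}\frac1{1+c}\ge\frac12$. So (3) gives
$$|\kappa(c)|\le C|1+c|^{3/2},\qquad |\kappa''(c)|\le C|1-c^2|^{-1/2},\qquad |\kappa'''(c)|\le C|1+c|^{-5/2}|1-c|^{-3/2}.$$
By (3) and Mehler's formula, $\kappa''[j]=e^{-\tau^2}He_j(\tau)^2/(2\pi Z\,j!)$. The Hermite polynomials satisfy $He_j(\tau)^2\le Cj!/\sqrt{j+1}$ for $0\le\tau\le1$ (Szegő, 1975, §8.22). Thus $\kappa[k]\le Ck^{-5/2}$.

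Since $\kappa[0]$ and $\kappa[1]$ are bounded below, $|\kappa|\le r_1<1$ on the far arc, with $r_1$ absolute. Fix $r\in(r_1,1)$ with $1-r\le w_0^{-2}$. Eventually $\kappa(r)>r$, since this holds at $f=1/2$.

For any series $U$ with nonnegative coefficients, its first three derivatives on $|z|\le r_1$ are bounded by $CU'(r)\le C(U\circ\kappa)'(r)$. By (13) and the monotonicity of $D_n$,
$$F'(r)\le CBe^{-D_n(\sqrt k)}.\tag{15}$$

For the NNGP, write $K_n=U\circ\kappa$. Then
$$K_n'''=U'(0)\kappa'''+\big(U'(\kappa)-U'(0)\big)\kappa'''+3U''(\kappa)\kappa'\kappa''+U'''(\kappa)\kappa'^3 .$$
On the far arc, the last three terms are $O(K_n'(r)/|1+c|)$. They contribute $O(K_n'(r)\ln k)$ to (14).

For the first term, write the far arc as the full circle minus the near arc. For $\kappa'''$, the full circle contributes $k(k-1)(k-2)\kappa[k]=O(\sqrt k)$. The near arc also contributes $O(\sqrt k)$, because $|\kappa'''|\le C|1-c|^{-3/2}$ there. The whole far arc thus contributes $O(K_n'(r)\sqrt k)$.

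For the NTK, write $\Theta=\lambda^{-2n}cK_n'+U\circ\kappa$, where $U$ now denotes another series with nonnegative coefficients. The term $\lambda^{-2n}cK_n'''$ of $\Theta''$ gives $\lambda^{-2n}$ times the integral just estimated. All other terms of $\Theta''$ are $O(\Theta'(r)|1+c|^{-1/2})$ on the far arc. Since $\lambda^{-2n}K_n'(r)\le\Theta'(r)$, the far arc contributes $O(\Theta'(r)\sqrt k)$.

By (15), in both cases the far contribution is $O\big(N(1/R+1/\sqrt k)^{2m}\big)=o(N)$. We conclude that
$$F[k]\sim B\,\frac2{\sqrt{\pi k}}\,\Psi(R/\sqrt k)\,e^{-D_n(\sqrt k)}\qquad(k\to\infty).\tag{16}$$

### D.2 Fixed degrees

Let $D_\infty(w)=\sum_{j\ge0}d(w_j)$, computed for the dense map. By (7), it is $O(1/w)$ for real $w\ge w_0$. It is nonnegative and nonincreasing.

Put $\delta=D_n(w_0)-D_\infty(w_0)$. Each term $d(w_j)$ is continuous in $f$, and (11) controls the variation in $w$ of the terms with $j\ge J$. Hence, for every fixed real $w\ge w_0$,
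$$D_n(w)=\delta+D_\infty(w)+o(1).\tag{17}$$
By (13), $F'(c)/(Be^{-\delta})$ converges to $w^3e^{-D_\infty(w)}$ for $c=1-w^{-2}\in[1-w_0^{-2},1)$.

These series have nonnegative coefficients, so they are locally bounded in the unit disc. By Vitali's theorem they converge there to a series $V(c)=\sum_{k\ge1}k\nu_kc^{k-1}$, which depends neither on the sequence nor on the choice of kernel. Thus $F[k]/(Be^{-\delta})\to\nu_k$.

For the dense NNGP, $\delta\to0$ and $K_{n+1}'=(K_n'\circ\kappa)\kappa'$. Passing to the limit gives $V=(V\circ\kappa)\kappa'$. The series $V$ is unbounded at $1$, so it has infinitely many positive coefficients. Since $\kappa[0],\kappa[1]>0$, the identity forces every $\nu_k$ to be positive.

Still in the dense case, choose $n=n(k)\ge k$ so large that $K_n[k]/(B\nu_k)\to1$ as $k\to\infty$. Then (16) gives $\nu_k\sim2/\sqrt{\pi k}$.

Define $\delta_k=D_n(w)-D_\infty(w)$ at $w=\max\{\sqrt k,w_0\}$. The formula of Theorem 4 now holds for fixed $k$ by (17), and for $k\to\infty$ by (16).

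### D.3 Size of the tilt

Fix a large real $W$. For $k\le W^2$, (17) gives $\delta_k=\delta+o(1)$. For $k>W^2$, monotonicity and (17) give
$$-C/W\le\delta_k\le\delta+C/W+o(1).$$
Also $\delta_1=\delta$, and $\delta_k\to0$ as $k\to\infty$ with $f,n$ fixed. It remains to evaluate $\delta=D_n(W)+O(1/W)+o(1)$.

At $w=W$, equations (6)–(8) give
$$d(w_j)=\Big(\frac32+O(1/W+\mu)\Big)\Big(\frac{\alpha\lambda^j}{W+R_j}\Big)^2,\qquad \frac{\alpha\lambda^j}{W+R_j}=\mu+\frac{\alpha-\mu W}{W+R_j}.$$
The squares of the last fraction sum to $O(1/W)$. By the triangle inequality in $\ell^2$,
$$D_n(W)=\big(\tfrac32+O(1/W+\mu)\big)\big(\mu\sqrt n+O(W^{-1/2})\big)^2 .$$
Letting $W\to\infty$ gives $\delta=(\frac32+o(1))\mu^2n+o(1)$. Hence $\sup_k\delta_k=\delta+o(1)$ and $\inf_k\delta_k=o(1)$. This proves Theorem 4. ∎

## E Lower Bound for All Sparsity Schedules

Let $H,G,D,\beta$ belong to $K_{1/2,L}$, and let tildes mark the same quantities for $\tilde K$. Fix $\eta\in(0,1/4)$, and put
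$$u_1=L^{-2+2\eta},\qquad u_2=L^{-2\eta}.$$
Write $[A]$ for $A(u_2)-A(u_1)$. We may assume $\epsilon\le\frac\eta2\ln L$, since otherwise the conclusion follows from $n/\ln L\to\infty$.

**Step 1: the slopes agree.** Under (a), use
$$H(u)=\sum_{k\ge1}K[k]\big(1-(1-u)^k\big),\qquad H'(u)=\sum_{k\ge1}kK[k](1-u)^{k-1}.$$
By Lemma 1, both $s\tilde H/H$ and $s\tilde H'/H'$ lie in $[1,e^\epsilon]$. In particular $\tilde\beta\le e^\epsilon\beta$.

For (b), a two-cluster task is realized by the points $\sqrt{1-u'}\,e_0+\sqrt{u'-u}\,e_\pm+\sqrt u\,e_i$, with all these basis vectors orthonormal. The label vector is an eigenvector of the Gram matrix, with eigenvalue $H(u)+N(H(u')-H(u))$. With or without an intercept, the test error is therefore
$$\Big(1+N\,\frac{H(u')-H(u)}{H(u)}\Big)^{-2}.$$
For $u<1$, take $u'=u(1+t/N)$. As $N\to\infty$, the error tends to $(1+t\beta(u))^{-2}$. Letting $t\to\infty$, (b) implies $|\ln(\tilde\beta/\beta)|\le\epsilon/2$ on $(0,1)$.

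**Step 2: the defect is at most $\epsilon+o(1)$.** For the dense network and $u\le w_0^{-2}$, equations (7) and (9) give
$$\beta(u)\le\frac{C}{L\sqrt u},\qquad 0\le D(u)\le C\sqrt u .$$
So $[D]=o(1)$. Integrating $\beta/u$ and $\tilde\beta/u$ shows that $[\ln H]$ and $[\ln\tilde H]$ are both $O(e^\epsilon L^{-\eta})=o(1)$. Consequently
$$[G]=(2-4\eta)\ln L+o(1),\qquad [\tilde G]=(2-4\eta)\ln L+o(1).\tag{18}$$
By (2),
$$[\tilde D]=-[\ln(\tilde\beta/\beta)]+o(1)=-[\ln(\tilde H'/H')]+o(1).$$
Use the first expression under (b) and the second under (a). In both cases Step 1 gives
$$[\tilde D]\le\epsilon+o(1).\tag{19}$$

**Step 3: the gain forces a large defect.** By Lemma 2, there is $t_0=t_0(\eta)>0$ such that every layer satisfies
$$\frac{dD}{dG}\ge\big(\tfrac34-\eta\big)\min\{G,t_0\}.$$
Let $\psi(t)$ be the integral of the right side from $0$ to $t$. It is convex and equals $(\frac38-\frac\eta2)t^2$ for $t\le t_0$.

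Follow $u_1$ and $u_2$ through the network. They stay ordered and remain in $[0,1]$. Let $t_l\ge0$ be the difference between their gains in layer $l$. Since $\psi'$ is nondecreasing, the difference between their defects in that layer is at least $\psi(t_l)$.

Put $t_l=0$ for absent layers. Additivity and Jensen's inequality give
$$[\tilde D]\ge\sum_{l=1}^n\psi(t_l)\ge n\,\psi\big([\tilde G]/n\big).$$
By (18), $[\tilde G]/n\to0$. Combining this with (19),
$$\epsilon+o(1)\ge\Big(\frac38-\frac\eta2\Big)(2-4\eta)^2\,(1-o(1))\,\frac{\ln^2L}{n}.$$
Letting $\eta\to0$ proves Theorem 3. ∎

## F From Distortion to Generalization Error

Part 1 of Proposition 1 follows from (1) and the min-max principle.

For part 2, regression with an intercept predicts $\sum_ib_iy_i$, where $\mathbf b$ minimizes
$$Q(\mathbf b)=\mathbf v^\top\mathbf F\mathbf v+\zeta\|\mathbf b\|^2\qquad\text{subject to}\qquad\sum_ib_i=1 .$$
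Here $\mathbf v=(1,-\mathbf b)$, and $\mathbf F$ is the Gram matrix of the test point and the training points. The quantity $Q(\mathbf b)$ is the mean squared error under the stated prior.

The vector $\mathbf v$ has zero sum, so $Q\le\tilde Q\le e^\epsilon Q$. The two minimizers therefore satisfy
$$Q(\tilde{\mathbf b})\le\tilde Q(\tilde{\mathbf b})\le\tilde Q(\mathbf b)\le e^\epsilon Q(\mathbf b).$$

For part 3, both kernels have the spherical harmonics as eigenfunctions. Each $c^k$ is positive semidefinite, so Lemma 1 gives $\eta_\rho\le\tilde\eta_\rho\le e^\epsilon\eta_\rho$ on nonconstant modes. The equation for $t$ is monotone and homogeneous, so $t\le\tilde t\le e^\epsilon t$. Each $x_\rho$ thus changes by a factor of at most $e^\epsilon$.

The same bound holds for every term of
$$1-\gamma=\frac\zeta t+\frac1P\sum_\rho\frac{x_\rho}{(1+x_\rho)^2}.$$
Finally, $(1+x_\rho)^{-2}$ changes by a factor of at most $e^{2\epsilon}$. Hence $E_\rho$ changes by a factor of at most $e^{3\epsilon}$. ∎
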